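# Reproducing Stationary Statistics with Dimension-Free Recurrent Networks and Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistics-informed neural network is trained to reproduce the time correlations of an observable of a hidden system. We prove that, for a bounded observable and correlations of a fixed order, the number of neurons needed is bounded in terms of the accuracy ε alone. For every stationary process and every horizon $T$, a noise-driven recurrent network with saturated linear activation, $\exp(\mathrm{poly}(1/\varepsilon))$ neurons and $O(\log(T/\varepsilon))$-bit weights has lag-averaged error at most ε on all windows up to $T$ at once. For a single window with equal sides, $\mathrm{poly}(1/\varepsilon)$ neurons suffice. If the hidden system is an ergodic reversible Markov process, a reversible chain with $\exp(\mathrm{poly}(1/\varepsilon))$ states is accurate at every individual lag in $[0,\infty)$, with no assumption on dimension, spectral gap or scale separation. Exponentially many states can be necessary. For general stationary processes, no bound on the number of states exists, and the averaging over lags cannot be removed from the network theorem.

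## 1 Introduction

Reduced-order modeling rests on the hope that one observable of a very large system can be imitated by a small stochastic model. The statistics-informed neural network (SINN) of Zhu, Tang and Kim [1] gives numerical support to this hope. It feeds i.i.d. noise to a recurrent neural network (RNN) and fits the density and the autocorrelation functions of the output. In their experiments, ten hidden units reproduce these statistics for an observable of a 200-dimensional particle chain. Their approximation theorem does not explain this. It is pathwise, and its network depends on the full hidden system and on the horizon. They leave approximation in the statistical sense open.

Existing theory follows two main strategies. The first approximates the update rule or the input-output map of the target [1, 2, 3, 4]. Stability assumptions can make the error uniform in time, but the size of the network depends on the target. A bound on the number of neurons alone would also say little, since one real weight can store an arbitrarily long program [5]. The precision of the weights has to be counted too.

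The second strategy uses a separation of time scales or the low end of the spectrum. This is the basis of the error estimates for Markov state models [6], effective dynamics [7] and metastable chains [8]. Fornace and Lindsey [9] compress a reversible chain to a smaller reversible chain and control the error in the whole propagator. Such an error can be small only at lags at which few modes survive. Aznagulov [10] bounds from below the number of states of a reversible chain with prescribed relaxation modes.

We ask whether any assumption on the target is needed. The answer has three parts. (I) For every bounded stationary process, a network with a bounded number of neurons and logarithmic precision matches the statistics of a fixed order, on average over the lags, on all time scales up to a given horizon. (II) Under detailed balance and ergodicity, a reversible chain with a bounded number of states matches them at every lag. (III) Lower bounds show that the precision and the lag averaging in (I), and the reversibility and exponential state count in (II), are needed. To our knowledge, no earlier bounds of these kinds are uniform over all targets and time scales.

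Part (I) is a regularity lemma. On a single scale it is close to the arithmetic regularity lemmas of Green and Tao [11, 12], and our polynomial bound for one window adapts the boosting argument of Trevisan, Tulsiani and Vadhan [13]. The new difficulty is to treat an unbounded number of scales with one bounded model, including correlations whose lags lie on different scales. Part (II) combines the standard Galerkin energy estimate with randomly shifted grids, a device from geometric algorithms [14].

Section 2 states the theorem for networks, and Section 3 describes the networks used. Section 4 treats coarse-graining and gives the lower bounds. Section 5 concludes. The proofs are in Appendices A–C.

## 2 RNN as a Uniform Approximator for Stationary Statistics

We use the one-layer network of [1, 2],
$$s_{t+1}=\sigma(As_t+B\xi_t-b),\qquad Y_t=c^{\top}s_t. \tag{1}$$
The inputs $\xi_t$ are i.i.d. scalar standard Gaussians. The activation is the saturated linear sigmoid $\sigma(x)=\min(1,\max(0,x))$. The network has *precision* $p$ if all its parameters are fractions whose numerators and denominators have at most $p$ bits.

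Let $X$ and $Y$ be stationary processes with values in $[0,1]$, and fix $k\ge1$. For lags $\mathbf t=(t_1,\dots,t_k)$, let $d_{\mathbf t}(X,Y)$ be the Wasserstein-1 distance, for the maximum norm, between the law of
$$(X_0,\;X_{t_1},\;X_{t_1+t_2},\;\dots,\;X_{t_1+\dots+t_k})$$
and the corresponding law for $Y$. A *window* is a vector $\mathbf T=(T_1,\dots,T_k)$ of positive integers. The loss on this window is
$$\mathrm{Loss}_{\mathbf T}(X,Y)=\mathbb E_{\mathbf t}\,d_{\mathbf t}(X,Y), \tag{2}$$
where the $t_i$ are independent and uniform on $\{0,\dots,T_i-1\}$.

For $k=1$, this controls the quantities fitted in [1]. Indeed $|\mathbb EX_0^pX_t^p-\mathbb EY_0^pY_t^p|\le 2p\,d_t$, and a density smoothed by a Gaussian kernel of fixed bandwidth is the expectation of a Lipschitz function.

**Theorem 1** (Uniform approximation theorem for RNNs). *For every $k$ there is $C=C(k)$ with the following property. Let $0<\varepsilon\le1/2$, let $T\ge2$ be an integer, and let $(X_t)_{t\in\mathbb Z}$ be any stationary process in $[0,1]$. In each case below there is a network (1) of precision $C\log(T/\varepsilon)$, with a uniformly ergodic hidden chain, whose stationary output $Y$ lies in $[0,1]$.*

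*(a) With at most $\exp(\varepsilon^{-C})$ neurons, $\mathrm{Loss}_{\mathbf T}(X,Y)\le\varepsilon$ simultaneously for all $\mathbf T\in\{1,\dots,T\}^k$.*

*(b) With at most $\varepsilon^{-C}$ neurons, $\mathrm{Loss}_{\mathbf T}(X,Y)\le\varepsilon$ for the window $\mathbf T=(T,\dots,T)$.*

Three points help in reading the theorem.

1. The target need not be Markovian, mixing or ergodic. Bounded observables of stationary Hamiltonian, underdamped Langevin and jump dynamics are covered, in every dimension.
2. A stored sample trajectory would use a number of bits proportional to $T$. For fixed $k$ and ε, the entire network uses $O(\log T)$ bits.
3. Part (b) concerns the kind of loss used to train SINN. It can overlook everything that happens at lags much shorter than $\varepsilon T$. Part (a) resolves fast oscillations and slow transitions in one model, whatever the ratio of their time scales.

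## 3 Model Architecture

Write $\{x\}$ for the fractional part of $x$. Put $q=\lceil1/\varepsilon\rceil+1$, and let $\mathcal A$ be the $q$ multiples of $1/(q-1)$ in $[0,1]$.

**Definition 1.** A *clocked sequence* of period $M$ and size $S$ is a sequence $y:\mathbb Z\to\mathcal A$ computed in three stages:

1. at most $S$ *phases* $\phi_i(n)=\{n\omega_i\}$, with $\omega_i\in M^{-1}\mathbb Z\cap[0,1)$;
2. at most $S$ *tests* $\mathbf 1[\sum_iw_i\phi_i(n)\ge w_0]$, with all coefficients in $M^{-1}\mathbb Z\cap[-2,2]$;
3. a Boolean circuit with at most $S$ gates of fan-in at most two, which computes the binary digits of $(q-1)y(n)$ from the tests.

Its *stationary version* is $\bar Y_t=y(n_0+t)$, with $n_0$ uniform modulo $M$.

**Proposition 1** (Regularity lemma for stationary processes). *In the setting of Theorem 1, there is a clocked sequence of period at most $\varepsilon^{-C}T$ and size at most $\exp(\varepsilon^{-C})$ with $\mathrm{Loss}_{\mathbf T}(X,\bar Y)\le2\varepsilon$ for all $\mathbf T\in\{1,\dots,T\}^k$. For the single window $(T,\dots,T)$, size $\varepsilon^{-C}$ suffices.*

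**Proposition 2** (Realization). *For every clocked sequence of period $M$ and size $S$, there is a uniformly ergodic network (1) with $O(S^2)$ neurons and precision $O(\log(MkT/\varepsilon))$. Its stationary output lies in $[0,1]$, and $(Y_0,\dots,Y_{kT})$ is within $2\varepsilon$ of $(\bar Y_0,\dots,\bar Y_{kT})$ in total variation.*

Theorem 1 follows by applying both propositions with $\varepsilon/4$.

The idea behind Proposition 1 is that a bounded process has only boundedly many significant frequencies and significant time scales. The binary digits of the time index that belong to the other scales can be scrambled, provided that the significant phases are preserved. After this scrambling, the signal depends on boundedly many bits.

**Remark.** These networks use their noise only for rare resets. A small value of (2) therefore does not certify the law of whole paths.

## 4 Applications

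### 4.1 Coarse-Grained Modeling under Detailed Balance

Let $(Z_t)_{t\ge0}$ be a stationary Markov process with equilibrium law μ. We call it *reversible* if its transition operators $P_t=e^{-t\mathcal L}$ form a strongly continuous self-adjoint semigroup on $L^2(\mu)$. We call it *ergodic* if $\ker\mathcal L$ consists of the constants. Overdamped Langevin dynamics in a smooth confining potential is an example. Underdamped dynamics is not reversible in this sense.

**Theorem 2** (Dimension-free coarse-graining). *For every $k$ there is $C=C(k)$ with the following property. Let $0<\varepsilon\le1/2$, let $Z$ be reversible and ergodic, and let $X_t=f(Z_t)$ for a measurable $f$ with values in $[0,1]$. There is an irreducible reversible continuous-time chain $Z'$ with at most $\exp(\varepsilon^{-C})$ states, and an observable $Y_t=f'(Z'_t)$, such that*
$$d_{\mathbf t}(X,Y)\le\varepsilon\qquad\text{for every }\mathbf t\in[0,\infty)^k.$$
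*The states are the cells of a partition of the original state space, with their original equilibrium weights.*

A conventional Markov state model counts transitions at one lag. The rates in Theorem 2 are sums of transition frequencies at several lags, and the moves counted at a short lag may not change the slower variables. The formula is (B.1).

### 4.2 Transition Dynamics

Split the state space into sets $A$ and $B$ of probabilities $\pi_A$ and $\pi_B$, and take $f=\mathbf 1_B$. The reaction time $\tau$ is read from $C_{A,B}(t)=\mathbb E(1-X_0)X_t$. In Theorem 2, the surrogate reproduces this curve within $2\varepsilon$ for all $t$.

Suppose that the two curves are within δ of $\pi_A\pi_B(1-e^{-t/\tau})$ and $\pi_A\pi_B(1-e^{-t/\tau'})$, respectively. Evaluating at $t=\tau$ gives
$$\tau'/\tau=1+O\big((\varepsilon+\delta)/(\pi_A\pi_B)\big)$$
when the error term is small. The relative error in the reaction time thus does not grow as the reaction becomes rarer.

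### 4.3 Further Assessment of the Bounds

**Theorem 3** (Lower bounds). *Let $k=1$. There is an absolute constant $c>0$ such that the following hold.*

*(a) For every sufficiently small ε, some irreducible reversible finite chain has an observable $X$ in $[0,1]$ with this property. If $Y$ is a function of a stationary $N$-state Markov chain, reversible or not, and $\mathrm{Loss}_S(X,Y)\le\varepsilon$ for all $S$, then $N\ge\exp(c\,\varepsilon^{-1/4})$.*

*In the remaining parts, fix $\varepsilon<1/64$.*

*(b) For some stationary ergodic $X$ in $[0,1]$, the number of states needed to achieve $\mathrm{Loss}_S\le\varepsilon$ for all $S\le T$ tends to infinity with $T$.*

*(c) A family of models that achieves $\mathrm{Loss}_T\le\varepsilon$ for every stationary target in $[0,1]$ has at least $T/2-1$ members.*

*(d) For large $T$, a family that achieves $\max_{t<T}d_t\le\varepsilon$ for every stationary target in $[0,1]$ has at least $\exp\big(c(\log T/\log\log T)^2\big)$ members.*

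By (a) and Theorem 2, the worst-case memory needed to coarse-grain a reversible system lies between two powers of $1/\varepsilon$ bits. By (b), finite-state models cannot replace the networks in Theorem 1(a). By (c), precision of order $\log T$ is necessary when the number of neurons is bounded. There are only $T^{O(1)}$ networks of bounded size and such precision, so by (d) the average over lags in Theorem 1 cannot become a maximum.

## 5 Conclusion

For a bounded observable and statistics of a fixed order, the size of a surrogate can be bounded without any knowledge of the hidden system. In general this takes oscillators, logarithmic precision and an average over lags. Under detailed balance and ergodicity, a finite reversible chain is accurate at all lags. These are existence results, and they do not show that gradient training finds the models. We have not optimized the exponents, and we do not know whether polynomially many neurons suffice in Theorem 1(a).

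## Appendix A. Uniform Approximation Theorem for Recurrent Neural Networks

Implied constants depend only on $k$, and *polynomial* means at most $\varepsilon^{-C(k)}$. We write $e(x)=e^{2\pi ix}$, and $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$.

Rounding $X$ to $\mathcal A$ changes each $d_{\mathbf t}$ by at most ε, so assume $X_t\in\mathcal A$. For $\mathbf a\in\mathcal A^{k+1}$ and $\mathbf n\in\mathbb Z^{k+1}$, put
$$p_{\mathbf a}(\mathbf n)=\Pr[X_{n_0}=a_0,\dots,X_{n_k}=a_k].$$
Let $R=2^\rho$ be a sufficiently large constant multiple of $q^{k+1}/\varepsilon$, rounded up to a power of two. The distance $d_{\mathbf t}$ is at most the total variation distance. It therefore suffices to approximate each $p_{\mathbf a}$ with mean error $O(1/R)$ over the lags. Let $L=2^\Lambda$ satisfy $RT\le L<2RT$. In Sections A.1–A.4, $\eta=R^{-2}$.

### A.1 One operator that controls all windows

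Let $U$ be the shift on the complex $L^2$ space of $X$. It is unitary and multiplicative, and we write $U^n=\int_0^1e(n\omega)\,d\mathsf E(\omega)$ for its spectral resolution.

For $0\le l\le k$, letters $\mathbf b=(b_0,\dots,b_l)$ and lags $\mathbf s=(s_1,\dots,s_l)$, define the *cluster function*
$$g_{\mathbf s}=\mathbf 1[X_0=b_0,\;X_{s_1}=b_1,\;\dots,\;X_{s_1+\dots+s_l}=b_l].$$
For a window $\mathbf S$, let $\Gamma_{\mathbf b,\mathbf S}=\mathbb E_{\mathbf s}\,g_{\mathbf s}\otimes g_{\mathbf s}$, where $(g\otimes g)z=\langle z,g\rangle g$. This operator is positive and has trace at most one.

We use the following inequality from [15]. If $V$ is unitary on a Hilbert space and $A_S=S^{-1}\sum_{s<S}V^s$, then for all $S_1<S_2<\cdots$,
$$\sum_i\|A_{S_{i+1}}v-A_{S_i}v\|^2\le625\,\|v\|^2.$$
For $\|v\|\le1$, a maximal δ-separated subset of $\{A_Sv\}_S$ is therefore a δ-net with at most $1+625\delta^{-2}$ elements.

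**Lemma 1.** *There is a positive operator $\Gamma^*$ of polynomial trace $D$ such that $\Gamma_{\mathbf b,\mathbf S}\le\Gamma^*+\eta I$ for all $\mathbf b$ and $\mathbf S$.*

*Proof.* Let $M_b$ be multiplication by $\mathbf 1[X_0=b]$, and let a prime delete the first entry of a vector. Then
$$\Gamma_{\mathbf b,\mathbf S}=M_{b_0}\Big(\frac1{S_1}\sum_{s<S_1}U^s\,\Gamma_{\mathbf b',\mathbf S'}\,U^{-s}\Big)M_{b_0}.$$
On Hilbert–Schmidt operators, conjugation by $U$ is unitary and conjugation by $M_b$ is a contraction. Apply the net bound with $\delta=\eta/k$ and induct on $l$. For each $\mathbf b$, the family $\{\Gamma_{\mathbf b,\mathbf S}\}_{\mathbf S}$ contains an $(l\eta/k)$-net of size at most $(626k^2/\eta^2)^l$. Let $\Gamma^*$ be the sum of the elements of all these nets. The claim follows because the Hilbert–Schmidt norm dominates the operator norm. ∎

### A.2 Significant frequencies and scales

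Write $\Gamma^*=\sum_iw_i\otimes w_i$. The measure $\nu(\cdot)=\sum_i\|\mathsf E(\cdot)w_i\|^2$ has mass $D$.

Consider the half-open dyadic intervals in $[0,1)$ of length at least $1/L$. Call such an interval *heavy* if its ν-measure exceeds η. The minimal heavy intervals are disjoint. Their left endpoints form a set $\Theta\subset L^{-1}\mathbb Z$ with $|\Theta|\le D/\eta$, and every heavy interval meets Θ.

For $0\le v\le\Lambda$, let $B_v$ be the union of the dyadic intervals of length $2^{-v}$ that meet Θ. These sets decrease with $v$. Call $v<\Lambda$ *critical* if
$$\lfloor\nu(B_v)/\eta\rfloor\ne\lfloor\nu(B_{v+1})/\eta\rfloor.$$
At most $D/\eta$ integers are critical.

**Lemma 2.** *Suppose that $0\le u\le v\le\Lambda$ and that $[u,v)$ contains no critical integer. Put $Q=I-\mathsf E(B_v)$.*

*(i) If $|h|\le2^v/R$ and $\|h\theta\|_{\mathbb T}\le1/R$ for all $\theta\in\Theta$, then $\|(U^h-I)(I-Q)\|\le4\pi/R$.*

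*(ii) Let $\|G\|\le1$. Let $\mathbf s$ be drawn from any window, and let $m$ be independent of $\mathbf s$ and uniform on $2^u$ consecutive integers. Then $\mathbb E\,|\langle U^mQg_{\mathbf s},G\rangle|=O(1/R)$.*

*Proof.* Every $\omega\in B_v$ is within $2^{-v}$ of Θ, so $\|h\omega\|_{\mathbb T}\le2/R$. This proves (i).

For (ii), let $I$ range over the dyadic intervals of length $2^{-u}$. Then
$$\nu(I\setminus B_v)\le\eta. \tag{A.1}$$
This is clear if $I$ is not heavy. If it is heavy, then $I\subset B_u$, and $\nu(B_u\setminus B_v)<\eta$.

Every complex measure λ satisfies
$$\mathbb E_m\Big|\int e(m\omega)\,d\lambda\Big|^2\le O(1)\sum_I|\lambda|(I)^2. \tag{A.2}$$
To see this, majorize the law of $m$ by a triangular weight and expand the square. The resulting Fejér kernel is $O\big((1+4^u\|\omega-\omega'\|_{\mathbb T}^2)^{-1}\big)$, and Schur's test gives (A.2).

Take $\lambda_i=\langle\mathsf E(\cdot)Qw_i,G\rangle$. By Cauchy–Schwarz, $|\lambda_i|(I)\le\|\mathsf E(I\setminus B_v)w_i\|\,\|\mathsf E(I)G\|$. Lemma 1, (A.2) and (A.1) now give
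$$\mathbb E|\langle U^mQg_{\mathbf s},G\rangle|^2\le\eta+\sum_i\mathbb E_m|\langle U^mQw_i,G\rangle|^2\le\eta+O(1)\sum_I\nu(I\setminus B_v)\|\mathsf E(I)G\|^2=O(\eta).\qquad∎$$

### A.3 Scrambling the time index

Call a binary position in $[0,\Lambda)$ *free* if it is at distance more than $2\rho$ from $0$, from Λ and from every critical integer. The other positions are *kept*, and there are polynomially many of them.

The free positions form maximal runs $[\alpha_j,\beta_j)$, $j=1,\dots,r$, listed in increasing order. The number $r$ is polynomial. Each interval $[\alpha_j-2\rho,\beta_j+2\rho)$ lies in $[0,\Lambda)$ and contains no critical integer. Also $\alpha_{j+1}\ge\beta_j+4\rho$.

The *$j$-th digit* of an integer $n\ge0$ is
$$z_j(n)=(n\bmod2^{\beta_j})-(n\bmod2^{\alpha_j}).$$
Let $K$ be the least power of two with $K\ge(r+1)R$. The *type* of a $j$-th digit $z$ consists of the numbers $\lfloor K\{z\theta\}\rfloor$ for $\theta\in\Theta$, and the residue of $z/2^{\alpha_j}$ modulo $K$.

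For each $j$ and each value of $\lfloor n/2^{\alpha_j}\rfloor$, draw $z'_j(n)$ uniformly among the $j$-th digits of the same type as $z_j(n)$. All draws are independent. Define
$$\psi_j(n)=n+\sum_{i\ge j}\big(z_i'(n)-z_i(n)\big),$$
so that $\psi_{r+1}$ is the identity. These maps act on tuples coordinatewise.

**Lemma 3.** *Let $n_0$ be uniform on $[0,L)$, let $\mathbf t$ be drawn independently from any window $\mathbf T$, and put $n_i=n_{i-1}+t_i$. Then*
$$\mathbb E\,|p_{\mathbf a}(\psi_1\mathbf n)-p_{\mathbf a}(\mathbf n)|=O(1/R).$$

*Proof.* Call lag $i$ *short* at level $j$ if $T_i\le2^{\alpha_j}/R$, and *long* otherwise. The set of short lags grows with $j$. So the levels split into at most $k+1$ intervals on which this set is constant. Fix one of them, $[j_1,j_2]$. It suffices to compare $\psi_{j_2+1}\mathbf n$ with $\psi_{j_1}\mathbf n$. We use Lemma 2 with $u=\alpha_{j_2}-2\rho$ and $v=\beta_{j_2}+\rho$.

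*Step 1: clusters move rigidly.* The short lags join the points $n_0,\dots,n_k$ into clusters. Let $m_c$ be the first point of cluster $c$, and let $g_c$ be its cluster function. Write $\mathbf s$ for the vector of short lags. Then
$$p_{\mathbf a}(\mathbf n)=\int\prod_cU^{m_c}g_c,$$
where the integral is over the law of $X$.

Each $n_{i-1}$ is uniform modulo $2^{\alpha_{j_1}}$ and independent of $t_i$. Hence, except with probability $k/R$, every cluster lies in one dyadic block of length $2^{\alpha_{j_1}}$. On that event both maps translate each cluster rigidly. Its first point goes to $m_c'=\psi_{j_2+1}(m_c)$ or to $m_c''=\psi_{j_1}(m_c)$. The difference $h=m_c''-m_c'$ satisfies $|h|<2^{\beta_{j_2}}=2^v/R$ and $\|h\theta\|_{\mathbb T}\le r/K\le1/R$ for $\theta\in\Theta$.

Move the clusters from $m'_c$ to $m_c''$ one at a time. When moving $c$, write $g_c=(I-Q)g_c+Qg_c$. By Lemma 2(i), the move costs at most $4\pi/R$ plus two terms of the form
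$$W=\Big|\int U^{\tilde m_c}Qg_c\prod_{c'\ne c}U^{\tilde m_{c'}}g_{c'}\Big|\le1.$$
Here each coordinate of $\tilde{\mathbf m}$ is the corresponding $m'$ or $m''$, according to a fixed pattern. It remains to show $\mathbb EW=O(1/R)$.

*Step 2: reduction to independent positions.* From now on a *block* is a dyadic block of length $2^u$. Long lags have $T_i>R2^u$. So the $m_c$ lie in distinct blocks, except with probability $k/R$.

Given $\mathbf s$, the vector $(m_c)$ takes each value with probability at most $1/V$, where $V=L\prod_{i\text{ long}}T_i$. Its first coordinate lies in $[0,L)$. Each successive difference lies in $[0,kT_i]$, where $i$ is the long lag between the two clusters. This region does not depend on $\mathbf s$, and it is covered by products of blocks with $O(V)$ points in total.

At the cost of a constant factor, we may therefore assume that the $m_c$ are uniform on prescribed distinct blocks, independently of one another and of $\mathbf s$.

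*Step 3: scrambling preserves independence.* Condition on the draws at levels $j\ge j_2$. Since $u\le\alpha_{j_2}$, these draws translate each block onto a block. The draws at lower levels change only positions below $u$, and distinct blocks use disjoint sets of these draws. They send a uniform point of a block to a uniform point, because its digits are independent and uniform, and each is resampled uniformly within its type.

Thus the coordinates of $\tilde{\mathbf m}$ are independent, uniform on blocks, and independent of $\mathbf s$. Condition further on the positions and the lags of all clusters other than $c$. Lemma 2(ii) gives $\mathbb EW=O(1/R)$. ∎

### A.4 Proof of Proposition 1 for all windows

**Bounding the number of draws.** The *type* of $n\in[0,L)$ consists of its kept bits and the types of its digits. It is described by polynomially many bits. The *$j$-prefix* of $n$ consists of its kept bits above position $\alpha_j$ and the types of $z_i(n)$ for $i\ge j$.

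Define ψ on $[0,L)$ in the same way as $\psi_1$, but with one draw for each $j$ and each $j$-prefix. Then $\psi(n)$ depends only on the type of $n$.

For a fixed tuple in $[0,L)$, the laws of $\psi\mathbf n$ and $\psi_1\mathbf n$ agree, unless two of its points $n<n'$ have the same $j$-prefix but different values of $\lfloor\cdot/2^{\alpha_j}\rfloor$. In that case let $i\ge j$ index the highest digit in which they differ. Then $\lfloor n'/2^{\alpha_i}\rfloor-\lfloor n/2^{\alpha_i}\rfloor$ is a positive multiple of $K$. So $n'-n$ is at distance less than $2^{\alpha_i}$ from a positive multiple of $K2^{\alpha_i}$.

The difference $n'-n$ is a sum of lags. Let $T_*$ be the largest of their window lengths. The sum is less than $kT_*$ and takes each value with probability at most $1/T_*$. At most $2kT_*/(K-1)$ values below $kT_*$ have the form just described. Summing over pairs and over $i$, the exceptional event has probability $O(r/K)=O(1/R)$.

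The tuple leaves $[0,L)$ with probability at most $k/R$, for every $\mathbf t$. Take ψ independent of $X$, and write $X_{\psi(n)}=F(\mathrm{type}(n))$ for a random function $F$. By Lemma 3, the probability that this sequence shows $\mathbf a$ at $\mathbf n$, averaged over $n_0$, approximates $p_{\mathbf a}$ with mean error $O(1/R)$. This holds on every window in $\{1,\dots,T\}^k$.

**Removing the randomness.** Let $N$ be the number of types, so that $\log N$ is polynomial. Take independent copies $F_0,\dots,F_{J-1}$ of $F$. There are $(Nq)^{k+1}$ events that prescribe the values of $F$ at $k+1$ types. By Hoeffding's inequality, for a polynomial power of two $J\ge K$, some realization has all their empirical frequencies within $1/R$ of their probabilities.

Fix this realization. Put $M=JL$ and
$$y(iL+n)=F_i(\mathrm{type}(n)),\qquad0\le i<J,\quad0\le n<L,$$
and extend $y$ periodically. Its stationary version has mean error $O(1/R)$ on every window in $\{1,\dots,T\}^k$.

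**The sequence is clocked.** Bit $w$ of $n$ is the test $\{n2^{-w-1}\}\ge1/2$. This gives the index $i$, the kept bits and the residues modulo $K$.

For $\theta\in\Theta$, $\alpha\le\Lambda$ and $\theta'=\theta\bmod2^{-\alpha}$, we have
$$2^\alpha\lfloor n/2^\alpha\rfloor\,\theta\equiv\{n\theta'\}-2^\alpha\theta'\,\{n2^{-\alpha}\}\pmod1.$$
Subtract the identity for $\beta_j$ from the identity for $\alpha_j$. This shows that $z_j(n)\theta$ is congruent to an admissible combination of four phases, with value in $(-2,2)$. Hence $4K$ tests determine $\lfloor K\{z_j(n)\theta\}\rfloor$.

So $y$ is a function of polynomially many tests, and a circuit of size $\exp(\varepsilon^{-C})$ computes it. ∎

### A.5 Proof of Proposition 1 for one window

We construct a random clocked sequence $Z$ of period $L$ and polynomial size whose expected statistics have mean error $O(1/R)$. This suffices. For $R^2$ independent copies, each averaged statistic has standard deviation at most $1/R$. So some realization has mean error $O(q^{k+1}/R)$, summed over $\mathbf a$. Concatenating the copies adds a boundary error $O(1/R)$ to each statistic.

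Regard a sample $X_0,\dots,X_{L-1}$ as a sequence on $\mathbb Z/L$. Its expected statistics are within $k/R$ of those of $X$. If $T<R$, then $L$ is polynomial and we take this sample as $Z$. Assume now that $T\ge R$, and put $\eta=R^{-k-2}$.

**Boosting.** Encode the sample as a map $x$ from $\mathbb Z/L$ to the vertices of the probability simplex $\Delta\subset\mathbb R^q$. Let
$$\Psi(v)=\max_{p\in\Delta}\big(\langle v,p\rangle-|p|^2/2\big).$$
Its gradient is the Euclidean projection onto Δ, which is 1-Lipschitz.

Start with $v(n)=0$, and always put $g(n)=\nabla\Psi(v(n))$. Suppose that $\mathbb E_n\,w\,(x_a-g_a)>\eta$ for some letter $a$ and some $w(n)=\pm\mathbf 1[\{n\omega\}\ge z]$ with $\omega,z\in L^{-1}\mathbb Z\cap[0,1)$. Then add $\eta w$ to coordinate $a$ of $v$.

The potential $\mathbb E_n[\Psi(v)-\langle v,x\rangle]$ starts below $0$ and is at least $-1/2$. Each step lowers it by at least $\eta^2/2$, so the procedure stops within $\eta^{-2}$ steps. For $0\le\phi<1$,
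$$e(\phi)=1+2\pi i\int_0^1e(z)\mathbf 1[\phi\ge z]\,dz.$$
At termination, all Fourier coefficients of $x_a-g_a$ therefore have modulus at most $8\eta$.

**Counting.** Let $f_0,\dots,f_k:\mathbb Z/L\to[-1,1]$, and put $r_i(h)=\mathbb E_nf_i(n)f_i(n+h)$. For $\mathbf t$ uniform on $(\mathbb Z/L)^k$ and each $j$,
$$\mathbb E_{\mathbf t}\Big|\mathbb E_n\prod_if_i(n+t_1+\dots+t_i)\Big|^2=\mathbb E_h\prod_ir_i(h)\le\|r_j\|_2\le\|\hat f_j\|_\infty.$$
Restricting $\mathbf t$ to the window costs a factor $(2R)^k$. Replacing $x$ by $g$ one factor at a time thus changes the statistics by $O(1/R)$ in mean.

**Rounding.** Draw $\zeta_0,\dots,\zeta_{R-1}$ independently and uniformly from $R^{-1}\mathbb Z\cap[0,1)$. Let $Z(n)$ be the $\zeta_{n\bmod R}$-quantile of $g(n)$. Since $T\ge R$, the $k+1$ times are distinct modulo $R$ except with probability $O(1/R)$. When they are, $Z$ shows $\mathbf a$ with conditional probability $\prod_ig_{a_i}(n_i)+O(1/R)$.

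The vector $v(n)$ is determined by at most $\eta^{-2}$ tests. Projection onto Δ requires only sorting and rational arithmetic. So $Z$ is clocked and has polynomial size. ∎

### A.6 Proof of Proposition 2

Use a reset neuron $z_{t+1}=\sigma(\kappa(\xi_t-\gamma))$. For each frequency ω use two neurons $u,v$, put $\phi=2u-v\in[-1,2]$, and set
$$u_{t+1}=\sigma\big(\tfrac12(\phi_t+\omega)-2z_t\big),\qquad v_{t+1}=\sigma\big(M(\phi_t+\omega-1)+1-3Mz_t\big).$$
If $z_t=1$, then $u_{t+1}=v_{t+1}=0$. If $z_t=0$ and $\phi_t\in M^{-1}\mathbb Z\cap[0,1)$, then $\phi_{t+1}=\{\phi_t+\omega\}$.

On such phases, the neuron $\sigma\big(M^2(\sum_iw_i\phi_i-w_0)+1\big)$ computes a test exactly. Each Boolean gate takes $O(1)$ neurons. Inserting delay neurons makes the circuit layered, with $O(S^2)$ neurons in total. A last neuron converts the output digits to a number in $[0,1]$. The output is thus a function of the phases at a fixed earlier time.

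Two copies driven by the same noise coincide a fixed number of steps after the first input exceeding $\gamma+1/\kappa$. This proves uniform ergodicity.

Put $\lambda_0=\varepsilon/(M+kT)$. Let γ be the least positive integer with $\lambda:=\Pr[\xi>\gamma]\le\lambda_0$. Gaussian tail estimates give $1/\lambda=O(\lambda_0^{-2})$. Take $\kappa=\lceil1/(\varepsilon\lambda)\rceil$. All parameters then have the stated precision.

In the stationary regime, the most recent nonzero value of $z$ equals $1$ with probability at least $1-\varepsilon$. Its age is geometric with parameter λ and is independent of that value. Modulo $M$, the age is within $M\lambda$ of uniform in total variation. The next $kT$ values of $z$ vanish except with probability $kT\lambda$. These errors sum to at most $2\varepsilon$. ∎

## Appendix B. Coarse-Graining Theorem for Reversible Dynamics

Round $f$ to $\mathcal A$, and let $\mathcal B_0$ be the partition into its level sets. Norms are those of $L^2(\mu)$.

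**Lemma 4.** *Let $s_1,\dots,s_D>0$, let $g_1,\dots,g_D$ take values in $[0,1]$, and let $0<\eta\le1/2$. There is a partition $\mathcal B$ refining $\mathcal B_0$, with $\log|\mathcal B|\le\log q+O(D^2\log(D/\eta))$, and an irreducible μ-reversible generator $-\mathcal L'$ on its cells, such that*
$$\|(1+s_i\mathcal L')^{-1}\Pi g_i-(1+s_i\mathcal L)^{-1}g_i\|\le7\eta\qquad\text{for all }i.$$
*Here Π is conditional expectation given $\mathcal B$.*

*Proof.* For $\tau>0$, put $\mathcal L^\tau=(1-P_\tau)/\tau$ and $\Delta v=v(Z_\tau)-v(Z_0)$. Define
$$\mathcal E^\tau(v,w)=\langle v,\mathcal L^\tau w\rangle=\frac1{2\tau}\mathbb E[\Delta v\,\Delta w],$$
and abbreviate $\mathcal E^\tau(v,v)$ to $\mathcal E^\tau(v)$. We have $\mathcal L^\tau\le\mathcal L$ and $\mathcal L^\tau\le1/\tau$. The function $u_i=(1+s_i\mathcal L)^{-1}g_i$ takes values in $[0,1]$ and satisfies $\mathcal E^\tau(u_i)\le1/s_i$ for every τ.

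**The partition.** Put $R=D^4\eta^{-6}$. Sort the $s_i$, and split them into groups $G_1,\dots,G_r$ wherever a consecutive ratio exceeds $R^2$. Let $\tau_j=R^{-1}\min_{i\in G_j}s_i$. For $i\in G_j$,
$$R\tau_j\le s_i\le R^{2D}\tau_j,\qquad\text{and}\qquad s_i\le\tau_{j+1}/R\quad\text{if }j<r.$$
Round $u_i$ down to a uniformly shifted grid of mesh $h_i=\eta\sqrt{\tau_j/s_i}$, and call the result $\bar u_i$.

Let $\mathcal B_j$ be generated by the $\bar u_i$ with $i\in G_j\cup\dots\cup G_r$, and let $\mathcal B_{r+1}$ be trivial. Put $\mathcal B=\mathcal B_0\vee\mathcal B_1$ and discard null cells. Then $|\mathcal B|\le q(2+R^D/\eta)^D$.

**The chain.** Write $A\sim_jA'$ if $A$ and $A'$ lie in the same cell of $\mathcal B_{j+1}$, and use the same notation for points. For distinct cells of $\mathcal B$, set
$$\mathrm{rate}(A,A')=\sum_{j=1}^r\frac{\mathbf 1[A\sim_jA']}{\tau_j}\Pr[Z_{\tau_j}\in A'\mid Z_0\in A]. \tag{B.1}$$
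The law of $(Z_0,Z_\tau)$ is symmetric, so this chain is reversible. Its Dirichlet form is the restriction to $\mathcal B$-measurable functions of $\mathcal E'=\sum_j\mathcal E_j$, where
$$\mathcal E_j(v,w)=\frac1{2\tau_j}\mathbb E[\Delta v\,\Delta w;\ Z_0\sim_jZ_{\tau_j}]$$
and the increments are taken at lag $\tau_j$. The form $\mathcal E_r=\mathcal E^{\tau_r}$ vanishes only on constants, so the chain is irreducible.

**Choice of the shifts.** Fix $i\in G_j$. Drop the index $i$ and write $\tau=\tau_j$. Put $\hat u=(1+s\mathcal L^\tau)^{-1}g$, so that $\mathcal E^\tau(\hat u)\le1/s$. The cost of the forbidden moves is
$$\mathrm{err}_i=\frac s{2\tau}\mathbb E\big[|\Delta\hat u|;\ Z_0\not\sim_jZ_\tau\big].$$
The grid for $u_l$ separates two points with probability at most $|\Delta u_l|/h_l$. By Cauchy–Schwarz, the mean of $\mathrm{err}_i$ over the shifts is at most
$$\sum_{j'>j}\sum_{l\in G_{j'}}\frac s{h_l}\sqrt{\mathcal E^\tau(\hat u)\,\mathcal E^\tau(u_l)}\le\sum_{j'>j}\sum_{l\in G_{j'}}\frac1\eta\sqrt{\frac s{\tau_{j'}}}\le\frac D{\eta\sqrt R}=\frac{\eta^2}D.$$
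Fix shifts for which $\sum_i\mathrm{err}_i\le\eta^2$.

**The energy estimate.** For $x\ge0$ we have $x/(1+\tau x)\le(1-e^{-\tau x})/\tau\le x$. The spectral theorem then gives $\|\hat u-u\|\le\tau/s$. Since $\tau/s\le\eta^2$,
$$\|\hat u-\bar u\|\le2\eta\sqrt{\tau/s},\qquad s\,\mathcal E_j(\hat u-\bar u)\le4\eta^2. \tag{B.2}$$
Let $w=(1+s\mathcal L')^{-1}\Pi g$, which takes values in $[0,1]$. Put $v=w-\bar u$ and $a^2=\|v\|^2+s\mathcal E'(v)$ with $a\ge0$. The function $v$ is $\mathcal B$-measurable and $|v|\le2$. Testing the equations for $w$ and $\hat u$ against $v$ gives
$$a^2=\langle\hat u-\bar u,v\rangle+s\,\mathcal E_j(\hat u-\bar u,v)+s\,(\mathcal E^\tau-\mathcal E_j)(\hat u,v)-s\sum_{l\ne j}\mathcal E_l(\bar u,v).$$

By (B.2), each of the first two terms is at most $2\eta a$. The third is at most $4\,\mathrm{err}_i\le4\eta^2$. The terms with $l<j$ vanish, because the moves in $\mathcal E_l$ do not change $\bar u$. The terms with $l>j$ total at most $\sum_{l>j}4s/\tau_l\le8/R\le8\eta^2$.

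Thus $a^2\le4\eta a+12\eta^2$, so $a\le6\eta$. Finally $\|w-u\|\le a+h\le7\eta$. ∎

**Proof of Theorem 2.** Let $M_a$ be multiplication by $\mathbf 1[f=a]$. The probabilities to be approximated are
$$\langle1,\;M_{a_0}P_{t_1}M_{a_1}\cdots P_{t_k}M_{a_k}1\rangle. \tag{B.3}$$
By the spectral theorem, every reversible semigroup satisfies
$$\|P_sg-P_tg\|^2\le\|P_sg\|^2-\|P_tg\|^2\qquad(s\le t). \tag{B.4}$$

Let $0<\delta\le1/2$, and let $g$ take values in $[0,1]$. Choose a nonempty set of at most $2\delta^{-2}$ *checkpoints* in $(0,\infty)$, cutting $[0,\infty]$ into intervals on each of which $\|P_tg\|^2$ drops by at most $\delta^2$. By (B.4), the checkpoints give a δ-net of $\{P_tg\}_{t\ge0}$. By induction, the set of all *tails* $M_{a_i}P_{t_{i+1}}\cdots M_{a_k}1$ contains a $k\delta$-net $\mathcal G$ of size at most $(k+1)q^{k+1}(2\delta^{-2})^k$.

Put $m=\lceil\delta^{-2}\rceil$. Apply Lemma 4, with $7\eta=\delta^2/m$, to the pairs
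$$\big(t/m,\;(1+t\mathcal L/m)^{-n}g\big),$$
where $g\in\mathcal G$, $t$ is a checkpoint of $g$, and $0\le n<m$. Write $P'_t=e^{-t\mathcal L'}\Pi$.

We have $|(1+x/m)^{-m}-e^{-x}|\le1/m$ for $x\ge0$, since at an interior extremum the difference equals $xe^{-x}/m$. Telescoping the $m$ resolvents therefore gives $\|P'_tg-P_tg\|\le3\delta^2$ at each checkpoint.

At the two ends, $\|P'_0g\|\le\|g\|$ and $P'_\infty g=\int g\,d\mu=P_\infty g$. Hence $\|P_t'g\|^2$ drops by at most $13\delta^2$ on each interval. Applying (B.4) to both semigroups gives
$$\sup_{t\ge0}\|P'_tg-P_tg\|\le\sqrt{13}\,\delta+3\delta^2+\delta\le7\delta\qquad(g\in\mathcal G).$$
For an arbitrary tail, the bound is $(7+2k)\delta$.

Each $M_a$ commutes with Π. So replacing $P$ by $P'$ in (B.3) gives the corresponding probability for the finite chain. By telescoping, the error is at most $k(7+2k)\delta$ for every $\mathbf t$. Take $\delta=\varepsilon/(k(7+2k)q^{k+1})$. Then $d_{\mathbf t}\le2\varepsilon$, including the rounding of $f$, and $\log|\mathcal B|$ is polynomial. Replacing ε by $\varepsilon/2$ completes the proof. ∎

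## Appendix C. Lower Bounds

**Proof of Theorem 3(a).** We bound from below the mutual information between past and future, a standard lower bound on hidden memory [16].

Let $n=\lfloor c_0\varepsilon^{-1/4}\rfloor$ for a small absolute constant $c_0$, and put $\delta=n^3\varepsilon$. Let $R$ be a large integer. Let $b_1,\dots,b_n$ be independent symmetric two-state chains on $\{\pm1\}$ with correlations $\exp(-t/R^{2j})$. Independently, let $I_t$ be resampled uniformly from $\{1,\dots,n\}$ at rate one. The joint chain is irreducible and reversible. Observe
$$X_t=\frac12+\frac{I_t\,b_{I_t}(t)}{2n}.$$

Let $\varphi_j$ be the piecewise linear function equal to $\pm n$ at $\frac12\pm\frac j{2n}$ and to zero at the other multiples of $\frac1{2n}$. For $t\ge0$,
$$\mathbb E|\varphi_j(X_0)\varphi_j(X_t)|=1+(n-1)e^{-t},\qquad\mathbb E\varphi_j(X_0)\varphi_j(X_t)=e^{-t/R^{2j}}\big(1+(n-1)e^{-t}\big).$$

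For either process, let $A_j(t)$ and $B_j(t)$ be the averages of $\varphi_j$ and $|\varphi_j|$ over the times $t,\dots,t+R-1$. Let $\mathrm{av}_j$ denote the average over the integers $0\le t<R^{2j+1}$. For $X$, as $R\to\infty$, the quantities
$$\mathbb EB_j,\quad\mathbb EB_j^2,\quad\mathbb EA_j^2,\quad\mathbb EA_j(0)A_j(-R),\quad\mathrm{av}_j\,\mathbb EA_i(0)A_i(t)\ \ (i>j)$$
tend to $1$, and $\mathbb E(\mathrm{av}_jA_j)^2$ tends to $0$. Fix $R$ so that all of them are within δ of their limits.

The same quantities for $Y$ are within $O(\delta)$ of these limits. For the first, this holds because $\varphi_j$ is $2n^2$-Lipschitz. Each of the others is a weighted average over lags of the expectation of a $4n^3$-Lipschitz function of two values. For a suitable $S$, the weights are at most $1/S$ and are supported on $|t|<2S$, so $\mathrm{Loss}_{2S}\le\varepsilon$ applies.

Work now with $Y$. Since $|A_j|\le B_j$,
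$$\mathbb E(B_j-|A_j|)^2\le\mathbb EB_j^2-\mathbb EA_j^2=O(\delta),\qquad\mathbb E(B_j-1)^2=O(\delta).$$
So the sign $\chi_j(t)\in\{\pm1\}$ of $A_j(t)$ satisfies $\mathbb E(\chi_j-A_j)^2=O(\delta)$. It follows that, for $i>j$,
$$\Pr[\chi_j(0)\ne\chi_j(-R)]=O(\delta),\qquad\mathrm{av}_j\Pr[\chi_i(t)\ne\chi_i(0)]=O(\delta),\qquad\mathbb E|\mathrm{av}_j\chi_j|=O(\sqrt\delta).$$

Let $G$ be any function of $\chi_{>j}=(\chi_i)_{i>j}$ with $|G|\le1$. By stationarity,
$$\mathbb E\,\chi_j(0)G(\chi_{>j}(0))=\mathrm{av}_j\,\mathbb E\,\chi_j(t)G(\chi_{>j}(t)).$$
On the right, replace $\chi_{>j}(t)$ by $\chi_{>j}(0)$. This bounds the expression by $O(n\delta+\sqrt\delta)$, which is small because $n\delta\le c_0^4$.

For small $c_0$, the entropies in bits therefore satisfy
$$H(\chi_j(0)\mid\chi_{>j}(0))\ge\tfrac34,\qquad H(\chi_j(0)\mid\chi_j(-R))\le\tfrac14.$$
By the chain rule, the vectors $\chi(-R)$ and $\chi(0)$ have mutual information at least $n/2$. They are conditionally independent given the hidden state at time $0$. Hence $\log_2N\ge n/2$. ∎

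In the remaining parts, let $X^\omega_t=\frac12+\frac12\cos2\pi(\omega t+\zeta)$, with ζ uniform on $[0,1]$. Write $c_Y(t)=\mathbb EY_0Y_t$. Then
$$c_{X^\omega}(t)=\tfrac14+\tfrac18\cos2\pi\omega t,\qquad|c_X(t)-c_Y(t)|\le2d_t(X,Y).$$

**Proof of (b).** Take $X=X^\omega$ with ω irrational. Suppose that $N$ states suffice for arbitrarily large $T$. The transition matrices, stationary vectors and observables range over a compact set. So a limiting model $Y$ has $\mathrm{Loss}_S\le\varepsilon$ for every $S$.

The correlation of a finite chain is a periodic sequence plus a sequence tending to zero. Hence $S^{-1}\sum_{t<S}c_Y(t)e(\omega t)\to0$. For $X$, the limit is $1/16$. This forces $2\varepsilon\ge1/16$, a contradiction. ∎

**Proof of (c).** Take $\omega=j/T$ with $0<j<T/2$. The same Fourier coefficient, with $S=T$, shows that any two of these targets have $\mathrm{Loss}_T\ge1/32$. No model is within ε of two of them. ∎

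**Proof of (d).** Let $n$ be maximal with $B^n\le T$, where $B=100n$. For a subspace $V\subset\mathbb F_2^n$, draw γ uniformly from $V$, and use the process $X^\omega$ with the random frequency $\omega=\frac12\sum_{i<n}\gamma_iB^{-i}$.

For $h\in\{0,1\}^n$, consider the lag $t=\sum_{i<n}h_iB^i<T$. Since $B$ is even, $\omega t$ differs from $\frac12\gamma\cdot h$ modulo one by at most $n/(2B-2)$. So the correlation at this lag is within $1/800$ of $\frac14+\frac18\mathbf 1[h\perp V]$.

Distinct subspaces thus give targets with $\max_{t<T}d_t\ge1/32$. There are at least $2^{\lfloor n^2/4\rfloor}$ subspaces, and $n$ is of order $\log T/\log\log T$. ∎
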